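\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\absent}{\mathbb{U}^{\text{abs}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\core}{\mathsf{C}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\ag}{ag}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Finite-Pattern Theorem for Pliable Index Coding over a Fixed Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In pliable index coding, a sender with $m$ messages must let each receiver decode some message outside its side information. When at most four receivers are absent, two transmissions can be saved exactly when the absent receivers contain one of two known patterns. We prove that a criterion of this kind always exists once the alphabet is fixed. For every field size $q$ and every $k$, there is a finite, computable list of patterns such that a problem of any size has a code of length $m-k$, linear or not, if and only if its absent receivers contain a listed pattern. For fixed $q$ and $k$, the existence of such a code is therefore decidable in polynomial time. The list comes from a normal form that also holds for ordinary index coding: non-linear operations are needed on only a number of messages bounded in terms of $q$ and $k$. No finite list serves all $q$. For $q=2$, the patterns must grow at least doubly exponentially in $k$, and our upper bound is far larger.
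\end{abstract}

\section{Introduction}

In index coding~\cite{baryossef}, a sender broadcasts to receivers that each hold some of its $m$ messages and request another. The \textit{pliable} version~\cite{brahma} drops the specific requests, so that any new message satisfies a receiver. A problem is then specified by which side-information sets are present or, equivalently, by which are absent. The goal is the shortest codelength, called the optimal broadcast rate.

Liu and Tuninetti~\cite{liu} found this rate for several symmetric families. For asymmetric problems, Ong, Vellambi, and Kliewer~\cite{ovk} proposed working with the absent receivers. They showed that no code saves more transmissions than the length of the longest nested chain of absent receivers. Together with Sadeghi~\cite{ovks}, they sharpened this bound and solved all problems with at most four absent receivers. The recent journal version~\cite{ovsk} covers the same range, along with some special nested configurations. In each case the saving comes from a pattern among the absent receivers. With at most four of them, two transmissions can be saved if and only if (iff) some of them are perfect 2-nested or 1-truncated 3-nested.

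This raises the question of how far the approach can go. Is a saving of $k$ transmissions always explained by one of finitely many patterns, or do new reasons keep appearing as more receivers are absent? For linear codes over a fixed field, finiteness follows at once from the kernel of the encoder. The optimal rate, however, is a minimum over all codes, and an arbitrary encoder is a table with $q^m$ entries, where $q$ is the alphabet size.

In this paper, we answer the question for all codes over any fixed finite field. We show that every encoder of length $m-k$ can be replaced by one of the following form, with no receiver losing a message that it could decode. The messages are split into a number of parts bounded in terms of $q$ and $k$. One part is sent uncoded, each other part is sent with a cyclic code, and a small \textit{core} encoder is applied to one message from each of the latter parts (Theorem~\ref{thm:normal}). It follows that the saving is decided by a finite and computable list of patterns (Theorem~\ref{thm:list}). For fixed $q$ and $k$, this gives a polynomial-time test. The bound on the pattern size is enormous, so the test is of theoretical interest.

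We also make the criterion explicit in two cases. For binary messages and $k=2$, the two patterns of~\cite{ovks} are the whole list, however many receivers are absent. When $k$ is the length of the longest nested chain, the patterns are those of almost affine codes. In general, linear codes do not supply all patterns: we give binary problems in which $k$ transmissions can be saved while binary linear codes save at most two.

For ordinary index coding, the closest work known to us is that of Dau, Skachek, and Chee~\cite{dau} on linear codes of near-extreme length. Treating an arbitrary code as a partition of the message space is standard~\cite{baryossef,alon}, as is covering the space by translates of one large cell~\cite{alon,gadouleau}. That covering loses a logarithmic factor in the number of codewords. Our main technical result (Theorem~\ref{thm:cover}) shows that boundedly many cells achieve the same codelength.

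Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:example} illustrates the difficulty. Section~\ref{sec:normal} derives the main results from the covering theorem, which is proved in Sections~\ref{sec:free} and~\ref{sec:select}. Section~\ref{sec:app} gives the algorithmic consequences and the explicit rates.

\section{Problem Formulation}\label{sec:form}

We follow the notation of~\cite{ovks}. Write $[a:b]=\{a,\dotsc,b\}$ and $X_H=(X_i:i\in H)$. The messages $X_1,\dotsc,X_m$ lie in the finite field $\F_q$. Receiver $H\subsetneq[1:m]$ knows $X_H$. The set of present receivers is $\mathbb{U}$, and the other proper subsets of $[1:m]$ form the set $\absent$ of absent receivers.

An \textit{encoder} of length $\ell\geq0$ is any map $\E:\F_q^m\to\F_q^\ell$. Receiver $H$ \textit{can decode} message $i$ if $X_i$ is a function of $(\E(X),X_H)$. The encoder is a \textit{pliable index code} if each $H\in\mathbb{U}$ can decode some $i\notin H$. The least length of such a code is $\beta_q$, and $\beta:=\inf_q\beta_q$. A code of length $m-k$ \textit{saves} $k$ transmissions.

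Let $L_{\max}$ be the largest number of absent receivers in a strictly nested chain. It is known~\cite{ovk} that
\begin{equation}\label{eq:known}
m-L_{\max}\leq\beta_q\leq m-1\quad\text{if }\absent\neq\emptyset,
\end{equation}
and that $\beta_q=m$ otherwise. The upper bound is achieved by a linear code.

An \textit{$L$-partition} is a partition $P=(P_0,\dotsc,P_L)$ of $[1:m]$ in which $P_1,\dotsc,P_L$ are non-empty. For $Q\subseteq[1:L]$, let
\[
\textstyle H_Q:=P_0\cup\bigcup_{j\in Q}P_j .
\]

\begin{definition}
A \textit{pattern of order $L$} is a family $\mathcal{Q}$ of proper subsets of $[1:L]$. The absent receivers \textit{contain} it if, for some $L$-partition, $H_Q\in\absent$ for all $Q\in\mathcal{Q}$.
\end{definition}

The \textit{perfect $L$-nested} pattern consists of all proper subsets of $[1:L]$. For $L\geq2$, the \textit{1-truncated $L$-nested} pattern consists of the empty set and the singletons.

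The \textit{fibres} of $\E$ are the non-empty preimages of single codewords. Let $\ag(x,x'):=\{i:x_i=x_i'\}$. An \textit{agreement set} of $\E$ is a set $\ag(x,x')$ with $\E(x)=\E(x')$, where $x=x'$ is allowed. A receiver is \textit{stuck} if it can decode no new message. Thus $\E$ is a pliable index code iff all its stuck receivers are absent. We say that $\E'$ \textit{dominates} $\E$ if every receiver, present or absent, can decode under $\E'$ each message that it can decode under $\E$.

\begin{lemma}\label{lem:agree}
Receiver $H$ can decode message $i$ iff every agreement set that contains $H$ also contains $i$. Consequently:
\begin{enumerate}
\item the stuck receivers are exactly the intersections of agreement sets, other than $[1:m]$;
\item if every agreement set of $\E'$ is an agreement set of $\E$, then $\E'$ dominates $\E$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Decoding fails iff two message vectors with the same codeword agree on $H$ and differ at $i$. So the decodable messages form the intersection of all agreement sets that contain $H$. Both claims follow.
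\end{IEEEproof}

\section{A Motivating Example}\label{sec:example}

\subsection{Linear codes}

The kernel of an $\F_q$-linear code of length $m-k$ contains a subspace $C$ of dimension $k$. The encoder whose fibres are the cosets of $C$ has the same length and dominates the code. Its agreement sets are the zero sets of the $q^k$ vectors in $C$. So a bounded number of absent receivers accounts for the saving, and they can be read off a single fibre.

\subsection{A pattern that needs a non-linear code}

Let $q=2$, $k\geq3$, and $N=2^k$. Problem $\mathcal{P}_k$ has one message for each non-zero function $f:[1:N]\to\F_2$ with $f(1)=0$, so that $m=2^{N-1}-1$. For each partition $\pi$ of $[1:N]$, other than the partition into singletons, the receiver
\[
A_\pi:=\{f: f\text{ is constant on each block of }\pi\}
\]
is absent. All other receivers are present. For example, $\mathcal{P}_3$ has 127 messages and 4139 absent receivers.

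Define $c_a\in\F_2^m$ by $(c_a)_f=f(a)$. Then $c_1=0$, and $c_2,\dotsc,c_N$ are linearly independent. Hence some linear map $\lambda:\F_2^m\to\F_2^k$ takes $\{c_1,\dotsc,c_N\}$ bijectively onto $\F_2^k$. As in decoding a Hamming code, write the message vector uniquely as $z+c_a$ with $z\in\ker\lambda$, and send $z$ using $m-k$ bits. The agreement sets are $\{f:f(a)=f(b)\}$. By Lemma~\ref{lem:agree}, the stuck receivers are exactly the $A_\pi$, so this is a pliable index code. The Appendix proves the following.

\begin{proposition}\label{prop:example}
For $k\geq3$, problem $\mathcal{P}_k$ has $\beta_2=m-k$, whereas $\F_2$-linear codes for binary messages have length at least $m-2$. Under every binary code of length $m-k$, all absent receivers are stuck.
\end{proposition}

So non-linear codes create new patterns, and here every absent receiver is needed for the saving.

\subsection{Two new ideas}

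The fibres in this example are still translates of one set. In general they can all have different shapes. Some fibre has at least $q^k$ elements, but its translates need not tile the space. For instance, the Hamming ball of radius two in $\F_2^{90}$ has exactly $2^{12}$ elements. Its translates tile no binary space, because there is no perfect code with these parameters~\cite[Ch.~6]{macwilliams}. We therefore keep several fibres, and use two ideas to bound their number.
\begin{enumerate}
\item \textbf{Independent shapes can imitate other shapes.} Suppose that many fibres share some linear data and are otherwise linearly independent. A linear map can send them to any shapes with the same shared data, and covers can be pulled back along this map.
\item \textbf{Frequencies can be realised exactly.} When all shapes with given shared data are available, only the frequencies of finitely many local arrangements matter. These satisfy a linear programme of bounded size, and an explicit construction turns a solution into a cover without any loss.
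\end{enumerate}

\section{A Normal Form and a Finite List of Patterns}\label{sec:normal}

As in~\cite{ovk}, the \textit{cyclic code} for messages $Y_1,\dotsc,Y_t$ is $(Y_1+Y_2,\dotsc,Y_{t-1}+Y_t)$. Given its value, any one of the $t$ messages determines the others.

\begin{definition}
A \textit{core} of order $L$ and saving $k$ is an encoder $\core:\F_q^L\to\F_q^{L-k}$. For an $L$-partition $P$, the encoder $\core[P]$ sends $X_{P_0}$ uncoded, the cyclic code for each of $X_{P_1},\dotsc,X_{P_L}$, and $\core(X_{\min P_1},\dotsc,X_{\min P_L})$.
\end{definition}

The length of $\core[P]$ is $(m-L)+(L-k)=m-k$. The codes for perfect and truncated nested absent receivers in~\cite{ovk,ovks} have this form, with linear cores.

\begin{lemma}\label{lem:core}
The agreement sets of $\core[P]$ are the sets $H_Q$ with $Q$ an agreement set of $\core$. Its stuck receivers are the sets $H_Q$ with $Q$ a stuck receiver of $\core$.
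\end{lemma}

\begin{IEEEproof}
Fix the uncoded part and the cyclic codewords. The message vectors with these values correspond bijectively to the values $z\in\F_q^L$ of the inputs to the core. Two of them agree on all of $P_j$ if $z_j=z_j'$, and nowhere on $P_j$ otherwise. This proves the first claim. The second follows from Lemma~\ref{lem:agree}, since $Q\mapsto H_Q$ preserves intersections and $H_Q=[1:m]$ only for $Q=[1:L]$.
\end{IEEEproof}

Our main results are the following.

\begin{theorem}\label{thm:normal}
There is a computable function $M(q,k)$, defined for prime powers $q$ and integers $k\geq1$, with the following property. For every $m\geq k$, every encoder $\E:\F_q^m\to\F_q^{m-k}$ is dominated by some $\core[P]$, where $\core$ is a core of saving $k$ and order at most $M(q,k)$.
\end{theorem}

\begin{theorem}\label{thm:list}
For every prime power $q$ and every $k\geq1$, there is a finite list of patterns, computable from $q$ and $k$, such that a pliable-index-coding problem has $\beta_q\leq m-k$ iff its absent receivers contain a pattern from the list.
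\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:list}]
For each of the finitely many cores of saving $k$ and order at most $M(q,k)$, list its family of stuck receivers. If the absent receivers contain one of these, then $\core[P]$ is a pliable index code by Lemma~\ref{lem:core}. Conversely, let $\beta_q\leq m-k$, and pad an optimal code to length $m-k$. The encoder $\core[P]$ from Theorem~\ref{thm:normal} is again a pliable index code, so its stuck receivers are absent. By Lemma~\ref{lem:core}, they form a listed pattern.
\end{IEEEproof}

Theorem~\ref{thm:normal} rests on the next statement, in which neither the dimension of the space nor the size of the family is restricted.

\begin{theorem}\label{thm:cover}
For each prime $p$, integer $s\geq1$, and rational $\delta>0$, there is a computable number $B(p,s,\delta)$ with the following property. Let $G$ be a finite vector space over $\F_p$, and let $\T$ be a family of non-empty subsets of $G$ with at most $s$ elements each. If $G$ is covered by at most $\delta|G|$ translates of members of $\T$, then the same holds for a subfamily with at most $B(p,s,\delta)$ members.
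\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:normal}]
Let $p$ be the characteristic of $\F_q$, and regard $G=\F_q^m$ as a space over $\F_p$. Put $\delta=q^{-k}$. Let $s\geq2$ be the least integer with $(1+\ln s)/s\leq\delta$, and let $B=B(p,s,\delta)\geq1$.

We first find at most $B$ sets, each contained in a fibre of $\E$ and of size at most $s$, such that at most $q^{m-k}$ of their translates cover $G$. If all fibres have size at most $s$, apply Theorem~\ref{thm:cover} to the family of fibres. Otherwise, let $T$ be an $s$-element subset of a fibre, and use the standard random covering argument (see~\cite{bollobas}). Select each translate $x+T$, for $x\in G$, independently with probability $(\ln s)/s$, and add one translate for each uncovered point. A point is uncovered with probability at most $1/s$. So the expected number of translates is at most $|G|(1+\ln s)/s\leq q^{m-k}$, and $T$ alone suffices.

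Write the at most $sB$ vectors in these sets as the rows of a matrix with $m$ columns. Let $P_0$ index the zero columns, and let $P_1,\dotsc,P_L$ be the classes of equal non-zero columns. Then $L\leq M(q,k):=q^{sB}$. For $z\in\F_q^L$, let $\iota(z)\in G$ equal $0$ on $P_0$ and $z_j$ on $P_j$. All rows lie in $G_0:=\iota(\F_q^L)$, so each translate in the cover lies in a single coset of $G_0$.

There are $q^{m-L}$ cosets, so one of them is covered by at most $q^{L-k}$ translates. In particular, $L\geq k$. Shift these translates so that they cover $G_0$, and label them by distinct elements of $\F_q^{L-k}$. Let $\core(z)$ be the label of one translate containing $\iota(z)$.

If $\core(z)=\core(z')$, then $\iota(z)-\iota(z')=x-x'$ for some $x,x'$ in a common fibre of $\E$. Hence $H_{\ag(z,z')}=\ag(x,x')$. By Lemma~\ref{lem:core}, every agreement set of $\core[P]$ is an agreement set of $\E$. Lemma~\ref{lem:agree} completes the proof.
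\end{IEEEproof}

\begin{remark}\label{rem:size}
For $k\geq3$, any valid bound satisfies
\[
M(2,k)\geq 2^{2^k-1}-1 .
\]
Indeed, the empty set and all singletons are absent in $\mathcal{P}_k$. By Proposition~\ref{prop:example}, they are stuck under any optimal $\core[P]$. This forces $P_0=\emptyset$ and $L=m$. For the same reason, every valid list for $q=2$ and this $k$ has a pattern of that order.
\end{remark}

\section{Covering with Freely Extendable Tiles}\label{sec:free}

Fix $p$, $s$, and $\delta$. In this section and the next, all spaces are finite, and linearity and dimension are over $\F_p$. Let $V=\F_p^s$, with basis $e_1,\dotsc,e_s$.

A \textit{tile} in $G$ is a linear map $\tau:V\to G$. Its \textit{translate} by $x\in G$ is the set $\{x+\tau(e_i):i\in[1:s]\}$. Every non-empty set with at most $s$ elements is described by a tile, by listing its elements with repetition. For a non-empty family $\T$ of tiles in $G$, let $\theta(\T)$ be the least number of translates that cover $G$, divided by $|G|$.

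The first lemma is the lifting argument familiar from covering codes~\cite{blokhuis}.

\begin{lemma}\label{lem:pull}
For any linear map $\lambda:G\to G'$,
\[
\theta(\T)\leq\theta(\{\lambda\circ\tau:\tau\in\T\}).
\]
\end{lemma}

\begin{IEEEproof}
Let the translates of $\lambda\circ\tau_j$ by $y_j$, for $j\in[1:J]$, cover $G'$. For $y\in G'$, take the translates of $\tau_j$ by all $x$ with $\lambda(x)+y=y_j$. These cover $G$. Indeed, for $g\in G$ we have $\lambda(g)+y=y_j+\lambda(\tau_j(e_i))$ for some $j$ and $i$, and then $x=g-\tau_j(e_i)$ qualifies. The number of translates, averaged over $y$, is $J|G|/|G'|$.
\end{IEEEproof}

The next lemma makes the second idea exact. It colours a vector space so that any prescribed sequence of colour classes can be matched perfectly along lines.

\begin{lemma}\label{lem:colour}
Let $\K$ be a finite field, and let $Z=\K\times\K^{\K}$ be the space of pairs $(u,f)$ with $u\in\K$ and $f:\K\to\K$. Give $(u,f)$ the colour $f(u)$. For every function $\omega:\K\to\K$, there is a set $\mathcal{L}_\omega\subseteq Z^2$ of size $|Z|/|\K|$ such that, for every $v\in\K$,
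\[
\{z+vz':(z,z')\in\mathcal{L}_\omega\}
\]
is the set of all points of colour $\omega(v)$.
\end{lemma}

\begin{IEEEproof}
For each $u\in\K$ and each $g:\K\to\K$ with $\sum_a g(a)=0$, take
\[
z=\big(u,\;a\mapsto\omega(a-u)+(u-a)g(a)\big),\qquad z'=(1,g).
\]
This gives $|\K|\cdot|\K|^{|\K|-1}=|Z|/|\K|$ pairs. We have $z+vz'=(u+v,f)$, where
\begin{equation}\label{eq:line}
f(a)=\omega(a-u)+(u+v-a)g(a).
\end{equation}
The colour of this point is $f(u+v)=\omega(v)$.

Conversely, let $(u',f)$ have colour $\omega(v)$, and put $u=u'-v$. For $a\neq u'$, solve \eqref{eq:line} for $g(a)$. For $a=u'$, equation \eqref{eq:line} holds whatever $g(u')$ is, and we choose this value to make $\sum_a g(a)=0$.
\end{IEEEproof}

\begin{example}
Let $T$ be the Hamming ball from Section~\ref{sec:example}, viewed as a subset of $\K=\F_{2^{90}}$. Choose $2^{78}$ functions $\omega$ whose values on $T$ together list each colour once. The $2^{-12}|Z|$ sets $z+Tz'$, for $(z,z')$ in the corresponding $\mathcal{L}_\omega$, cover $Z$. Now put one copy of $T$ in each coordinate of $\K^Z$, and apply Lemma~\ref{lem:pull} to $\lambda(x)=\sum_{z'}x_{z'}z'$. The translates of these copies tile $\K^Z$, although no single copy does. Gruslys, Leader, and Tan~\cite{gruslys} proved a related effect of extra dimensions for tilings of $\mathbb{Z}^d$, by a different method.
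\end{example}

To describe shared data, define a \textit{partial tile} to be a linear map $\sigma:V_\sigma\to G$ on a subspace $V_\sigma$ of $V$. For a set $\Sigma$ of partial tiles, let $\T(\Sigma,G)$ be the family of all tiles in $G$ that extend some member of $\Sigma$. We identify a space $W$ with $W\oplus\{0\}\subseteq W\oplus Z$.

\begin{lemma}\label{lem:reduce}
There is a function $r(t)$, computable from $p,s,\delta$, and $t$, with the following property. Let $\Sigma$ be a set of $t$ partial tiles in a space $W$ of dimension at most $st$. If $\theta(\T(\Sigma,W\oplus Z))\leq\delta$ for some space $Z$, then this also holds for some $Z$ with $\dim Z\leq r(t)$.
\end{lemma}

\begin{IEEEproof}
\textit{Step 1: From a cover to frequencies.}
For $\sigma\in\Sigma$, partition $[1:s]$ into \textit{blocks}, where $i$ and $i'$ share a block iff $e_i-e_{i'}\in V_\sigma$. We use three kinds of objects.
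\begin{itemize}
\item A \textit{placement} is a triple $b=(\sigma,\rho,w)$, where $\sigma\in\Sigma$, the linear map $\rho:V\to W$ extends $\sigma$, and $w\in W$.
\item A \textit{piece} is a pair $(b,I)$, where $I$ is a block of the $\sigma$ in $b$. It covers the set $\{w+\rho(e_i):i\in I\}\subseteq W$.
\item A \textit{layout} is a set of pieces that together cover $W$.
\end{itemize}
There are finitely many of each, and they do not depend on $Z$.

A tile in $W\oplus Z$ extends $\sigma$ iff it has the form $(\rho,\zeta)$, where $\rho$ extends $\sigma$ and $\zeta:V\to Z$ vanishes on $V_\sigma$. Its translate by $(w,z)$ has placement $b=(\sigma,\rho,w)$; if several $\sigma$ are possible, we fix one. Call $W\times\{z\}$ \textit{layer} $z$. The translate consists of one piece $(b,I)$ for each block $I$, lying in layer $z+\zeta(e_i)$, which is the same for all $i\in I$.

Take a cover with at most $\delta|W||Z|$ translates. The pieces in each layer form a layout. Let $y_\Lambda$ be the fraction of layers with layout $\Lambda$. Let $x_b$ be the number of translates with placement $b$, divided by $|Z|$. These non-negative numbers satisfy
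\begin{equation}\label{eq:lp}
\begin{gathered}
\sum_\Lambda y_\Lambda=1,\qquad \sum_b x_b\leq\delta|W|,\\
\sum_{\Lambda\ni(b,I)}y_\Lambda\leq x_b\quad\text{for every piece }(b,I).
\end{gathered}
\end{equation}
They lie in $\mathbb{Z}[1/p]$, the ring of rationals whose denominators are powers of $p$.

\textit{Step 2: Bounding the denominators.}
Taking $W=\F_p^j$ with $j\leq st$, there are finitely many choices of $(W,\Sigma)$ for a given $t$, and so finitely many systems \eqref{eq:lp}. Hence there is $d=d(t)\geq s$ such that each system with a non-negative solution over $\mathbb{Z}[1/p]$ has one in integer multiples of $p^{-d}$.

Such a $d$ is computable, by an argument from dyadic linear programming~\cite{abdi}. If a rational affine subspace has one point over $\mathbb{Z}[1/p]$, then such points are dense in it: add $\mathbb{Z}[1/p]$-combinations of an integer basis of its direction space. So a non-empty rational polytope has such a point iff its affine hull does. The latter condition is decided by the Smith normal form. When it holds, a point of the polytope is found by enumeration.

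\textit{Step 3: From frequencies to a cover.}
Take a solution of \eqref{eq:lp} in multiples of $p^{-d}$. Let $\K=\F_{p^d}$, and let $Z$ now be the coloured space of Lemma~\ref{lem:colour}. Its dimension is $r(t):=d(1+p^d)$. Assign a layout to each colour, so that $\Lambda$ is assigned to $p^dy_\Lambda$ colours. Say that a colour \textit{needs} the pieces in its layout. It suffices to put into each layer all the pieces that its colour needs.

Fix a placement $b=(\sigma,\rho,w)$. Since $d\geq s$, there is a linear map $\alpha:V\to\K$ with kernel $V_\sigma$. For each block $I$, let $v_I$ be the common value of $\alpha(e_i)$ for $i\in I$. These values are distinct. By \eqref{eq:lp}, at most $p^dx_b$ colours need $(b,I)$. We can therefore choose $p^dx_b$ functions $\omega:\K\to\K$ such that, for each $I$, their values at $v_I$ include all colours that need $(b,I)$.

For each chosen $\omega$ and each $(z,z')\in\mathcal{L}_\omega$, use the translate by $(w,z)$ of the tile
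\[
\xi\mapsto\big(\rho(\xi),\,\alpha(\xi)z'\big).
\]
This tile extends $\sigma$, and the translate puts piece $(b,I)$ in layer $z+v_Iz'$. By Lemma~\ref{lem:colour}, every layer whose colour needs $(b,I)$ receives it.

Doing this for all $b$ covers $W\oplus Z$. The number of translates used is
\[
\sum_b p^dx_b\cdot\frac{|Z|}{p^d}\leq\delta|W||Z|,
\]
as required.
\end{IEEEproof}

\section{Selecting Boundedly Many Tiles}\label{sec:select}

We now carry out the first idea. The notion below is a linear counterpart of the centre of a large sunflower, and the refinement step follows the branching argument of Erd\H{o}s and Rado~\cite{erdosrado}.

\begin{definition}
Let $\T$ be a family of tiles in $G$. A partial tile $\sigma$ is \textit{$R$-rich} if, for every subspace $F\subseteq G$ of dimension at most $R$, some $\tau\in\T$ extends $\sigma$ and satisfies $\tau^{-1}(F)\subseteq V_\sigma$.
\end{definition}

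\begin{IEEEproof}[Proof of Theorem~\ref{thm:cover}]
Describe each member of $\T$ by a tile, so that $\theta(\T)\leq\delta$. With $r$ from Lemma~\ref{lem:reduce}, put
\[
J(t):=p^{s(st+r(t))},\qquad R(t):=st+sJ(t).
\]

\textit{Step 1: Finding rich partial tiles.}
We maintain a set $\Sigma$ of partial tiles with two properties: every tile in $\T$ extends a member of $\Sigma$, and every member of $\Sigma$ has an extension in $\T$. Initially, $\Sigma$ consists of the partial tile with domain $\{0\}$.

Suppose that some $\sigma\in\Sigma$ is not $R(|\Sigma|)$-rich, and let $F$ be a subspace that shows this. Each $\tau\in\T$ extending $\sigma$ then maps some $\xi\notin V_\sigma$ into $F$. In particular, $V_\sigma\neq V$. Replace $\sigma$ by the restrictions of these tiles $\tau$ to the corresponding spaces $V_\sigma+\F_p\xi$. Both properties are preserved. Each restriction is determined by the pair $(\xi,\tau(\xi))\in V\times F$, so there are at most $p^{s+R(|\Sigma|)}$ of them. Repeat for as long as possible.

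Let $n_j$ count the members of $\Sigma$ whose domains have dimension $j$. The vector $(n_0,\dotsc,n_s)$ starts at $(1,0,\dotsc,0)$. Each replacement lowers some $n_j$ by one and raises $n_{j+1}$ by at most $p^{s+R(n_0+\dotsb+n_s)}$. Consider the tree of all sequences of non-negative integer vectors that obey these numerical rules. It is finitely branching. It has no infinite path, because each move decreases the vector in lexicographic order. By K\H{o}nig's lemma, it is finite.

This tree depends only on $p,s,\delta$, and it can be computed by exhaustive search. Let $t^*$ be the largest coordinate sum that occurs in it. The procedure thus ends with a set $\Sigma$ of some size $t\leq t^*$, all of whose members are $R(t)$-rich.

\textit{Step 2: Passing to a small space.}
Let $W\subseteq G$ be spanned by the images of the members of $\Sigma$, so that $\dim W\leq st$. Since $\T\subseteq\T(\Sigma,G)$, we have $\theta(\T(\Sigma,G))\leq\delta$. Write $G$ as the direct sum of $W$ and a complement. Lemma~\ref{lem:reduce} gives a space $G'=W\oplus Z$ with
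\[
\dim G'\leq st+r(t),\qquad\theta(\T(\Sigma,G'))\leq\delta .
\]
List the tiles in $\T(\Sigma,G')$ as $\tau_1',\dotsc,\tau_J'$. Here $J\leq|G'|^s\leq J(t)$.

\textit{Step 3: Imitating the tiles of the small space.}
We choose $\tau_1,\dotsc,\tau_J\in\T$ and a linear map $\lambda:G\to G'$ with $\lambda\circ\tau_j=\tau_j'$ for all $j$. The map is built on the growing spaces
\[
F_j:=W+\tau_1(V)+\dotsb+\tau_j(V),
\]
starting from the identity on $F_0=W$.

At stage $j$, let $\tau_j'$ extend $\sigma\in\Sigma$. As $\dim F_{j-1}\leq R(t)$, there is $\tau_j\in\T$ that extends $\sigma$ and satisfies $\tau_j^{-1}(F_{j-1})\subseteq V_\sigma$. For $f\in F_{j-1}$ and $\xi\in V$, set
\[
\lambda(f+\tau_j(\xi)):=\lambda(f)+\tau_j'(\xi).
\]
To check that this is well defined, suppose $f+\tau_j(\xi)=0$. Then $\xi\in V_\sigma$ and $f=-\sigma(\xi)\in W$. So the right-hand side is $-\sigma(\xi)+\sigma(\xi)=0$.

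Finally, extend $\lambda$ linearly from $F_J$ to $G$. Lemma~\ref{lem:pull} gives
\[
\theta(\{\tau_1,\dotsc,\tau_J\})\leq\theta(\T(\Sigma,G'))\leq\delta .
\]
The theorem holds with $B(p,s,\delta):=\max_{t\leq t^*}J(t)$.
\end{IEEEproof}

\begin{remark}
Step~1 iterates a rapidly growing function, and the resulting $M(q,k)$ is far above the lower bound in Remark~\ref{rem:size}. We do not know the true order of growth.
\end{remark}

\section{Applications of Results}\label{sec:app}

\subsection{Computing optimal rates}

\begin{corollary}\label{cor:algo}
Fix $q$ and $k$. Whether $\beta_q\leq m-k$ can be decided in time polynomial in $m$ and the length of the input, which may list either the absent or the present receivers.
\end{corollary}

\begin{IEEEproof}
Suppose that the absent receivers are listed. For each pattern $\mathcal{Q}$ from Theorem~\ref{thm:list}, of order $L$ say, try every assignment of absent receivers $A_Q$ to its members $Q$. There are polynomially many assignments. Give message $i$ the signature $\{Q:i\in A_Q\}$, and index $j\in[0:L]$ the signature $\{Q:j\in Q\cup\{0\}\}$. An $L$-partition with $H_Q=A_Q$ for all $Q$ exists iff two conditions hold: every message has the signature of some index, and every signature belongs to at least as many messages as indices in $[1:L]$. Both are checked by counting.

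Suppose instead that the $n$ present receivers are listed. Assign the messages independently and uniformly to $P_0,\dotsc,P_k$. For a fixed $H$ and $Q\subsetneq[1:k]$, the event $H_Q=H$ has probability at most $(k/(k+1))^m$. So does the event $P_j=\emptyset$. If
\[
(2^kn+k)\big(k/(k+1)\big)^m<1,
\]
then the absent receivers contain the perfect $k$-nested pattern. This is the pattern of the core of order $k$ that sends nothing, so the answer is yes. Otherwise, $2^m$ is polynomially bounded in $n$, and we can list the absent receivers.
\end{IEEEproof}

By \eqref{eq:known}, for fixed $q$, the rate $\beta_q$ is thus computable in polynomial time on any class of problems with bounded $L_{\max}$.

A problem is \textit{critical}~\cite{ovk} if making any absent receiver present increases $\beta_q$.

\begin{corollary}
A critical problem with $\beta_q=m-k$, where $k\geq1$, has fewer than $2^{M(q,k)}$ absent receivers, whatever $m$ is.
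\end{corollary}

\begin{IEEEproof}
The absent receivers contain a listed pattern. Any absent receiver outside this copy of the pattern could be made present without increasing $\beta_q$.
\end{IEEEproof}

Domination preserves every decoding requirement. So Theorem~\ref{thm:normal} also applies when receivers want several new messages, or want specified ones.

\begin{corollary}
For fixed $q$ and $k$, deciding whether an ordinary index-coding problem has a code of length $m-k$ over $\F_q$, linear or not, is in NP.
\end{corollary}

\begin{IEEEproof}
A certificate is a partition and a core of order at most $M(q,k)$. By Lemma~\ref{lem:core}, the encoder has boundedly many agreement sets. Each receiver is checked against them using Lemma~\ref{lem:agree}.
\end{IEEEproof}

\subsection{Saving two transmissions with binary messages}

For $q=2$, the criterion found in~\cite{ovks} for four absent receivers needs no limit on their number.

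\begin{theorem}\label{thm:binary}
A problem has $\beta_2\leq m-2$ iff its absent receivers contain the perfect 2-nested pattern or the 1-truncated 3-nested pattern. In that case a linear code of length $m-2$ exists.
\end{theorem}

\textit{Proof of Theorem~\ref{thm:binary}:} See the Appendix.

\subsection{Optimal rates at the nested-chain bound}

For $C\subseteq\F_q^m$, let $C_H$ be its projection onto the coordinates in $H$. Call $H$ a \textit{flat} of $C$ if $|C_{H\cup\{i\}}|>|C_H|$ for all $i\notin H$. The set $C$ is an \textit{almost affine code} of dimension $k$ if $|C|=q^k$ and every $|C_H|$ is a power of $q$~\cite{simonis}. Such codes represent matroids, and matroids have been used before to construct index-coding problems~\cite{rouayheb,blasiak}. The next theorem shows that they are forced whenever the lower bound in \eqref{eq:known} is tight. It parallels the Brickell--Davenport theorem on ideal secret sharing~\cite{brickell}.

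\begin{theorem}\label{thm:tight}
Let $L_{\max}\geq1$. Then $\beta_q=m-L_{\max}$ iff there is an almost affine code $C\subseteq\F_q^m$ of dimension $L_{\max}$ whose flats, other than $[1:m]$, are all absent.
\end{theorem}

\begin{corollary}\label{cor:short}
\begin{enumerate}
\item Let $1\leq L_{\max}\leq2$. Then $\beta_q=m-2$ if the absent receivers contain the 1-truncated $L$-nested pattern for some $L\in[2:q+1]$, and $\beta_q=m-1$ otherwise.
\item Let $L_{\max}\leq3$. Then $\beta_2$ is attained by a linear code.
\item No finite list of patterns characterises $\beta\leq m-2$. Deciding this inequality from a list of the absent receivers is NP-complete on problems with $L_{\max}=2$.
\end{enumerate}
\end{corollary}

\textit{Proofs of Theorem~\ref{thm:tight} and Corollary~\ref{cor:short}:} See the Appendix.

The last part shows that the alphabet has to be fixed in Theorem~\ref{thm:list} and, unless $\mathrm{P}=\mathrm{NP}$, in Corollary~\ref{cor:algo}.

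\appendix

\begin{IEEEproof}[Proof of Proposition~\ref{prop:example}]
Let $T=\{c_1,\dotsc,c_N\}$, which is affinely independent. We claim that, in any binary code for $\mathcal{P}_k$, every fibre $C$ with $|C|\geq5$ lies in a translate of $T$.

Take three distinct vectors in $C$. Their three pairwise agreement sets are stuck, so each has the form $A_\pi$. They also cover all messages, because two of any three bits are equal. After adding the zero function, they become three proper subspaces whose union is $\F_2^{N-1}$. Two proper subspaces cover at most three quarters of this space. The third must cover the rest and also contains zero, so it is a hyperplane. By symmetry, all three are hyperplanes.

The dimension of $A_\pi\cup\{0\}$ is one less than the number of blocks of $\pi$. So it is a hyperplane only when $\pi$ consists of a pair $\{a,b\}$ and singletons. The difference of two binary vectors is determined by their agreement set. Hence any two distinct vectors in $C$ differ by some $c_a+c_b$.

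Fix $x\in C$, and associate the pair $\{a,b\}$ with each other vector $x+c_a+c_b$ of $C$. Any two of these pairs intersect. Otherwise the corresponding vectors would differ by a sum of four distinct elements of $T$, which by affine independence is not a sum of two. Four or more pairwise intersecting pairs have a common element $a$. Thus $C\subseteq x+c_a+T$, which proves the claim.

All fibres therefore have at most $N=2^k$ elements, so $\beta_2\geq m-k$. The code in Section~\ref{sec:example} attains this. A linear code of length at most $m-3$ would have a kernel with at least eight elements. Such a subspace is not affinely independent, which contradicts the claim. Finally, a code of length $m-k$ has a fibre with at least $N$ elements, which must be a translate of $T$. By Lemma~\ref{lem:agree}, every $A_\pi$ is then stuck.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:binary}]
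The two patterns are the stuck receivers of two linear cores: the core of order two that sends nothing, and the core of order three that sends the sum of its inputs. Sufficiency follows from Lemma~\ref{lem:core}.

Conversely, a binary code of length at most $m-2$ has three distinct vectors $x^{(1)},x^{(2)},x^{(3)}$ in one fibre. Let $P_0$ be the set of coordinates where all three agree. For $j\in[1:3]$, let $P_j$ be the set where $x^{(j)}$ differs from both others. These sets partition $[1:m]$. Since the vectors are distinct, at least two of $P_1,P_2,P_3$ are non-empty. The pairwise agreement sets are the sets $P_0\cup P_j$, and their intersection is $P_0$. All of these are absent by Lemma~\ref{lem:agree}. They form the 1-truncated 3-nested pattern if $P_1,P_2,P_3$ are all non-empty, and the perfect 2-nested pattern otherwise.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tight}]
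Put $k=L_{\max}$. Suppose that a code of length $m-k$ exists, and take a fibre $C$ with $|C|\geq q^k$. If $H$ is a flat of $C$ and $i\notin H$, then two vectors of $C$ agree on $H$ and differ at $i$. So every flat other than $[1:m]$ is stuck, and hence absent.

For $A\subseteq[1:m]$, let $\overline{A}$ be the set of coordinates that are determined on $C$ by those in $A$. This is a flat. Add the coordinates to $A$ one at a time, in any order, starting from $A=\emptyset$. Each step multiplies $|C_A|$ by at most $q$. The size grows exactly when the new coordinate lies outside $\overline{A}$. The flats $\overline{A}$ just before these steps form a strictly nested chain of absent receivers, so there are at most $k$ such steps. The size rises from $1$ to at least $q^k$. Hence there are exactly $k$ such steps, each with factor exactly $q$. Every subset of $[1:m]$ occurs as $A$ for some order. So $C$ is almost affine of dimension $k$.

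Conversely, let $C$ be such a code. Adding coordinates one at a time and keeping those that increase the projection gives a set $I$ of $k$ coordinates on which $C$ projects bijectively onto $\F_q^k$. For a message vector $x$, let $c\in C$ agree with $x$ on $I$, and send the $m-k$ coordinates of $x-c$ outside $I$. The fibres are translates of $C$. So the stuck receivers are the flats of $C$ other than $[1:m]$, and these are absent. Together with \eqref{eq:known}, this gives $\beta_q=m-k$. If $C$ is linear, so is this encoder.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:short}]
1) By \eqref{eq:known}, $\beta_q\in\{m-2,m-1\}$. Suppose $\beta_q=m-2$. Then $L_{\max}=2$, and Theorem~\ref{thm:tight} gives an almost affine code $C$ of dimension two. Let $P_0$ be its set of constant coordinates. Any two other coordinates either determine each other or jointly take all $q^2$ values. Let $P_1,\dotsc,P_L$ be the classes of coordinates that determine each other. Then $L\geq2$, and the flats other than $[1:m]$ are $P_0$ and the sets $P_0\cup P_j$. A fixed vector of $C$ agrees on each $P_j$ with $q-1$ other vectors, and no other vector agrees with it on two classes. So $L(q-1)\leq q^2-1$, that is, $L\leq q+1$.

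Conversely, for $L\in[2:q+1]$, there is a $2\times L$ matrix over $\F_q$ with pairwise independent columns. A linear core whose kernel is its row space has saving two, and its stuck receivers are the empty set and the singletons. Now apply Lemma~\ref{lem:core}.

2) Savings of at most two are achieved by linear codes, by \eqref{eq:known} and Theorem~\ref{thm:binary}. If $\beta_2=m-3$, then $L_{\max}=3$. Take $C$ and $I$ as in the proof of Theorem~\ref{thm:tight}. On $C$, each coordinate $i\notin I$ is a Boolean function of the three coordinates in $I$. If it depends on $j\in I$, then the projection onto $(I\setminus\{j\})\cup\{i\}$ has more than four elements, and hence eight. So flipping coordinate $j$ always flips coordinate $i$. Every coordinate is therefore an affine function, and $C$ is a translate of a linear code with the same flats. That linear code gives a linear encoder of length $m-3$.

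3) For $L\geq2$, let $m=L$, and let the empty set and the singletons be the only absent receivers. By part~1, $\beta=m-2$, and making any absent receiver present gives $\beta=m-1$. A list that characterises $\beta\leq m-2$ must therefore include a pattern with $L+1$ members, for every $L$. So it is infinite.

Part~1 also shows that, when $L_{\max}=2$, a partition serves as a certificate for $\beta\leq m-2$. For hardness, take an instance of the NP-complete problem \textsc{Exact Cover by 3-Sets} on $[1:m]$, with $m\geq6$ and at least one set. Declare the empty set and the given 3-sets absent. Then $L_{\max}=2$. By part~1, $\beta\leq m-2$ iff some of the 3-sets partition $[1:m]$.
\end{IEEEproof}

\end{document}
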